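# Divided differences free of derivatives in Banach spaces and the Lipschitz lifting property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for derivative-free methods in Banach spaces take a divided difference as given, and the usual general example is an integral of the derivative. On open convex subsets of any separable real Banach space, we construct a divided difference that is linear in the operator and uses only its values. If any divided difference of the operator satisfies a two-point or center condition with a concave modulus, then ours satisfies it with the modulus multiplied by $1+\varepsilon$. We also show that local linear rules that are exact on affine maps and consistent at points of strict differentiability exist, for all target spaces, exactly when the domain has the Lipschitz lifting property. In separable spaces, a Chebyshev-type method built on our formula converges locally and superlinearly under strict differentiability at a simple solution alone. It keeps order seven when the second derivative is Lipschitz.

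## 1. Introduction

Let $X\neq\{0\}$ and $Y$ be real Banach spaces, let $\Omega\subset X$ be open and convex, and let $F:\Omega\to Y$. Methods of secant and Steffensen type approximate a solution $x^*$ of
$$F(x)=0\tag{1.1}$$
by replacing the derivative with a *divided difference*. This is a family of bounded linear operators $[x,y;F]\in L(X,Y)$, $x\ne y$, such that
$$[x,y;F](x-y)=F(x)-F(y).\tag{1.2}$$
An example, for $X=Y$ and real $\gamma\neq0$, is the seventh order Chebyshev-type method of Sharma and Arora [13]:
$$\begin{aligned}
w_n&=x_n+\gamma F(x_n),\qquad A_n=[w_n,x_n;F],\\
y_n&=x_n-A_n^{-1}F(x_n),\\
z_n&=y_n-\big(3I-A_n^{-1}([y_n,x_n;F]+[y_n,w_n;F])\big)A_n^{-1}F(y_n),\\
x_{n+1}&=z_n-[z_n,y_n;F]^{-1}\big(A_n+[y_n,x_n;F]-[z_n,x_n;F]\big)A_n^{-1}F(z_n).
\end{aligned}\tag{1.3}$$

Argyros and George [1] studied its local convergence under hypotheses on the first derivative and the divided differences only. (Their display has $[z_n,x_n;F]^{-1}$ in the last step, but their proof uses the form above.) Like most results of this kind, theirs assumes that a suitable divided difference is available. In their examples it is
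$$\int_0^1F'(y+\theta(x-y))\,d\theta,\tag{1.4}$$
so the derivative reappears inside the method.

The other standard choices do not close this gap. The Hahn–Banach theorem gives operators satisfying (1.2) [2], but they need not be close to $F'$. The coordinatewise formulas in $\mathbb R^k$ [6, 11] are not stable uniformly in $k$ (see Proposition 3.3). Pointwise difference quotients require a special form of $F$.

We ask whether one formula, using only values of $F$, can satisfy the usual hypotheses whenever they can be satisfied at all. We prove three results.

1. If $X$ is separable, such a formula exists for the two-point and center conditions with concave moduli. It loses only a factor $1+\varepsilon$, and $F$ need not be differentiable anywhere (Theorem 2.3).
2. For general $X$, stable or consistent linear rules exist for all $Y$ if and only if $X$ has the Lipschitz lifting property. The same property decides whether the two-point condition with a constant modulus can always be met, up to a fixed factor, by some divided difference (Theorem 3.2).
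3. In separable spaces, (1.3) converges locally under a condition on the values of $F$ alone (Theorem 4.1).

The closest earlier work is that of Godefroy and Kalton [4], who introduced the lifting property and proved it for separable spaces. The averaged derivative (2.6) below is their construction. It does not satisfy (1.2), and we repair this by a rank-one term, as is done for discrete gradients [5]. The difficulty is to do so without losing the two-point condition, since a norming functional may depend very irregularly on $x-y$.

Lindenstrauss [10] showed that the linear functionals are complemented in the Lipschitz functions. The same holds for maps into dual spaces [3, 8] and, by [4], for all targets when $X$ has the lifting property. Theorem 3.2 contains the converse of the last statement. To our knowledge this converse and the two-point estimate in Theorem 2.3 are new.

Section 2 gives the construction and Section 3 the characterization. Section 4 treats local convergence, and examples follow in Section 5.

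## 2. Divided differences in separable spaces

We write $U(x,t)$ for the closed ball and $U_{x,y}=U(\frac{x+y}2,\|x-y\|)$. The least Lipschitz constant of $F$ on $E$ is $\operatorname{Lip}(F;E)$, and $(c\otimes\varphi)v=\varphi(v)c$.

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$.

We allow $\omega(0)>0$, as is customary for nondifferentiable operators [7]. Every modulus satisfies
$$d\,\omega(t)\le t\,\omega(d)\qquad(0\le d\le t).\tag{2.1}$$
Let $\omega,\omega_0$ be moduli, $x^*\in\Omega$ and $J\in L(X,Y)$. The *two-point* and *center* conditions are
$$\|[x,y;F]-[x',y';F]\|\le\omega\Big(\frac{\|x-x'\|+\|y-y'\|}2\Big),\tag{2.2}$$
$$\|[x,y;F]-J\|\le\omega_0\Big(\frac{\|x-x^*\|+\|y-x^*\|}2\Big),\tag{2.3}$$
for all $x\ne y$ and $x'\ne y'$ in $\Omega$. Applied to $F'(x^*)^{-1}F$, they yield estimates of the forms (21)–(23) and (17) of [1].

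By (1.2), they imply respectively
$$\|F(p+v)-F(p)-F(q+v)+F(q)\|\le\omega(\|p-q\|)\|v\|\tag{2.4}$$
whenever the four points lie in $\Omega$, and
$$\operatorname{Lip}(F-J;\Omega\cap U(x^*,t))\le\omega_0(t)\qquad(t\ge0).\tag{2.5}$$
Conditions (2.4) and (2.5) involve neither derivatives nor divided differences. We show that they are also sufficient, up to a factor $1+\varepsilon$.

Let $X$ be separable, let $0<\varepsilon\le1$, and put $\eta=\varepsilon/55$. Fix linearly independent unit vectors $e_1,e_2,\dots$ with dense span. Let $t_j$ be independent and uniform on $[-1,1]$, and set
$$\xi=\sum_j2^{-j}t_je_j,\qquad \xi_j=\xi-2^{-j}t_je_j.$$
Then $\|\xi\|\le1$ and $\xi$ has compact range. For $0<r<\operatorname{dist}(p,X\setminus\Omega)$ define $F_r(p)=\mathbb E\,F(p+r\xi)$ and
$$D(p,r)e_j=\frac{2^{j-1}}r\,\mathbb E\big[F(p+r\xi_j+r2^{-j}e_j)-F(p+r\xi_j-r2^{-j}e_j)\big].\tag{2.6}$$

Next fix $u_n^*\in X^*$, $n\ge1$, with $\sup_n|u_n^*(h)|=\|h\|$ for all $h$. For $h\ne0$ put
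$$g_n(h)=\operatorname{sign}(u_n^*(h))\big(|u_n^*(h)|-\tfrac12\|h\|\big)_+,\qquad s(h)=\sum_n2^{-n}|g_n(h)|,$$
$$\Phi_h=\sum_n2^{-n}g_n(h)u_n^*,\qquad \varphi_h=\Phi_h/\Phi_h(h).$$

Finally, for distinct $x,y\in\Omega$ and $h=x-y$, let
$$r=\eta\min\{s(h),\,s(h)^3,\,\operatorname{dist}(x,X\setminus\Omega),\,\operatorname{dist}(y,X\setminus\Omega)\},$$
$$M=\int_0^1D(y+\theta h,r)\,d\theta,\qquad c=F(x)-F(y)-F_r(x)+F_r(y),$$
where the integral is taken on each vector. Our formula is
$$[x,y;F]=M+c\otimes\varphi_h.\tag{2.7}$$
The number $s(h)$ controls the local Lipschitz constant of $\varphi_h$. Tying the averaging radius $r$ to it is what preserves the two-point condition.

**Lemma 2.2.** *Let $F$ be locally Lipschitz.*

*(a) $D(p,r)$ extends uniquely to an element of $L(X,Y)$. For each $v\in X$, the vector $D(p,r)v$ is continuous in $p$, and*
$$D(p,r)v=\lim_{t\to0}t^{-1}\big(F_r(p+tv)-F_r(p)\big).\tag{2.8}$$

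*(b) The function $s$ is even and $\frac32$-Lipschitz, and $0<s(h)\le\|h\|/2$. Moreover $\varphi_h(h)=1$, $\varphi_{-h}=-\varphi_h$, $\|\varphi_h\|\le2/\|h\|$, and*
$$\|\varphi_h-\varphi_{h'}\|\le\frac{13\|h-h'\|}{s(h)\|h\|}\qquad\text{if }\|h\|\le2\|h'\|.\tag{2.9}$$

*Proof.* (a) This is the argument of [4]. Since $\xi$ has compact range, $F_r$ is locally Lipschitz. Integrating first in $t_j$ shows that the partial derivative of $F_r$ along $e_j$ is (2.6), which is continuous in $p$. Thus $F_r$ is continuously differentiable on each slice parallel to $\operatorname{span}(e_1,\dots,e_n)$. This gives the assertions for $v$ in the span of the $e_j$. The local Lipschitz bound extends them to all $v$.

(b) Each $g_n$ is odd and $\frac32$-Lipschitz, and $|g_n(h)|\le\|h\|/2$. Also $g_n(h)u_n^*(h)\ge|g_n(h)|\|h\|/2$, and some $g_n(h)$ is nonzero. Hence $h\mapsto\Phi_h$ is $\frac32$-Lipschitz, $\|\Phi_h\|\le s(h)$, and
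$$N:=\Phi_h(h)\ge s(h)\|h\|/2>0.$$
All claims except (2.9) follow. With $N'=\Phi_{h'}(h')$ we have
$$N(\varphi_h-\varphi_{h'})=\Phi_h-\Phi_{h'}-(N-N')\varphi_{h'},$$
$$N-N'=\Phi_h(h-h')+(\Phi_h-\Phi_{h'})(h').$$
Therefore
$$N\|\varphi_h-\varphi_{h'}\|\le\Big(\frac32+\frac{\|h\|}{\|h'\|}+3\Big)\|h-h'\|\le\frac{13}2\|h-h'\|,$$
which gives (2.9). ∎

**Theorem 2.3.** *Let $X$ be separable and $Y$ arbitrary. For every locally Lipschitz $F:\Omega\to Y$, formula (2.7) defines a divided difference with the following properties.*

*(i) It is symmetric in $x,y$ and linear in $F$. It equals $A$ when $F$ is affine with linear part $A$, and $[x,y;TF]=T[x,y;F]$ for bounded linear $T$.*

*(ii) $\|[x,y;F]\|\le(1+\varepsilon)\operatorname{Lip}(F;\Omega\cap U_{x,y})$.*

*(iii) If (2.5) holds, then (2.3) holds with $(1+\varepsilon)\omega_0$.*

*(iv) If (2.4) holds, then (2.2) holds with $(1+\varepsilon)\omega$.*

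*(v) If $F'$ exists and is $L$-Lipschitz on $\Omega\cap U_{x,y}$, then (2.7) differs from (1.4) by at most $L\|x-y\|^3$ in norm.*

*In particular, if any divided difference of $F$ satisfies (2.2) or (2.3), then (2.7) satisfies the same condition with the modulus multiplied by $1+\varepsilon$.*

*Proof.* We have $r\le\eta\|h\|/2$ and $\Omega$ is convex. So all sampled points lie in $\Omega$ and in the interior of $U_{x,y}$. By Lemma 2.2(a), $Mh=F_r(x)-F_r(y)$, and (1.2) follows from $\varphi_h(h)=1$.

(i) Interchanging $x$ and $y$ preserves $r$ and $M$, and changes the signs of $c$ and $\varphi_h$. For affine $F$ we have $M=A$ and $c=0$. The rest is immediate.

(ii) Let $\ell$ be the Lipschitz constant in question. Then $\|M\|\le\ell$ by (2.8), and $\|c\|\le2r\ell$. Hence $\|c\otimes\varphi_h\|\le2\eta\ell$.

(iii) By (i) we may replace $F$ with $F-J$ and assume $J=0$. Put $m=(\|x-x^*\|+\|y-x^*\|)/2$, so that $r\le\eta m$. By (2.5) and (2.8),
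$$\|D(p,r)\|\le\omega_0(\|p-x^*\|+r).$$
Concavity gives $\|M\|\le\omega_0(m+r)$ and $\|c\|\le2r\,\omega_0(m+r)$. By (2.1),
$$\|[x,y;F]\|\le(1+2\eta)(1+\eta)\omega_0(m)\le(1+\varepsilon)\omega_0(m).$$

(iv) Primes denote quantities belonging to $(x',y')$. Let $d=(\|x-x'\|+\|y-y'\|)/2>0$. Interchanging the pairs if necessary, assume $r\le r'$. We have $\|h-h'\|\le2d$, and $t\mapsto\min\{t,t^3\}$ is $3$-Lipschitz on $[0,\infty)$. Therefore
$$r'-r\le9\eta d.$$
Apply (2.4) at the base points $p+r\xi$ and $p'+r'\xi$ with increment $tv$, take expectations, and use (2.8). This gives
$$\|D(p,r)-D(p',r')\|\le\omega(\|p-p'\|+r'-r).$$
Integrating along the two segments and using concavity, we obtain
$$\|M-M'\|\le\omega(d+9\eta d)\le(1+9\eta)\omega(d).\tag{2.10}$$

It remains to compare the rank-one terms. By (2.4) with increment $r\xi$,
$$\|c\|\le r\,\omega(\|h\|),\qquad\|c\otimes\varphi_h\|\le\eta\,\omega(\|h\|),\tag{2.11}$$
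and the same holds with primes.

Suppose first that $\|h\|<4d$. Then $\|h'\|<6d$. By (2.1) and (2.11), the two rank-one terms have total norm at most $10\eta\,\omega(d)$.

Now suppose that $\|h\|\ge4d$. Then $\|h\|\le2\|h'\|$ and $d\le\|h'\|$. Set
$$\tilde c=F(x')-F(y')-F_r(x')+F_r(y'),$$
which is defined because $r\le r'$. Applying (2.4) to the pairs $x,x'$ and $y,y'$ with increment $r\xi$ gives
$$\|c-\tilde c\|\le2r\,\omega(d)\le\eta\|h'\|\omega(d).$$
Applying it to $x'+r\xi$ and $y'+r\xi$ with increment $(r'-r)\xi$ gives
$$\|\tilde c-c'\|\le9\eta d\,\omega(\|h'\|)\le9\eta\|h'\|\omega(d).$$
Thus $\|(c-c')\otimes\varphi_{h'}\|\le20\eta\,\omega(d)$. By (2.9), (2.11), the bound $r\le\eta s(h)$ and (2.1),
$$\|c\otimes(\varphi_h-\varphi_{h'})\|\le\frac{26\eta d\,\omega(\|h\|)}{\|h\|}\le26\eta\,\omega(d).$$

In both cases the rank-one terms differ by at most $46\eta\,\omega(d)$. Adding (2.10) gives the bound $(1+55\eta)\omega(d)=(1+\varepsilon)\omega(d)$.

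(v) Here $D(p,r)v=\mathbb E\,F'(p+r\xi)v$, so $\|D(p,r)-F'(p)\|\le Lr$. Also $\|c\|\le Lr\|h\|$. The total error is at most $3Lr\le L\|h\|^3$. ∎

## 3. The spaces that admit a rule

A map $F$ is *strictly differentiable* at $x^*$ if $\operatorname{Lip}(F-F'(x^*);U(x^*,t))\to0$ as $t\to0$. This is necessary for (2.3) with $\omega_0(0)=0$.

**Definition 3.1.** A *rule* for $(X,Y)$ assigns to all $x\ne y$ and every Lipschitz $F:U_{x,y}\to Y$ an operator $[x,y;F]\in L(X,Y)$. We require that it satisfy (1.2), be linear in $F$, and equal the linear part of $F$ when $F$ is affine.

The rule is *stable* if $\|[x,y;F]\|\le K\operatorname{Lip}(F;U_{x,y})$ for a constant $K$. It is *consistent* if $[x,y;F]\to F'(x^*)$ in norm as $x,y\to x^*$, whenever $F$ is strictly differentiable at $x^*$.

We recall the following facts from [4]. Let $\operatorname{Lip}_0(X,Y)$ be the Banach space of Lipschitz maps vanishing at $0$, and put $E=\operatorname{Lip}_0(X,\mathbb R)$. The free space $\mathcal F(X)$ is the closed span in $E^*$ of the evaluations $\delta(p)$, $p\in X$. Its dual is $E$, and on bounded sets the weak\* topology is that of pointwise convergence. Each $F\in\operatorname{Lip}_0(X,Y)$ has a unique linearization $\hat F\in L(\mathcal F(X),Y)$ with $\hat F\delta=F$, and $\|\hat F\|=\operatorname{Lip}(F;X)$.

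Let $\beta$ be the linearization of the identity of $X$. The space $X$ has the *Lipschitz lifting property* if $\beta S=I$ for some $S\in L(X,\mathcal F(X))$. Separable spaces have it, and nonseparable weakly compactly generated spaces do not [4, Sections 3 and 4].

**Theorem 3.2.** *The following are equivalent.*

*(a) $X$ has the Lipschitz lifting property.*

*(b) For every Banach space $Y$ there is a stable rule for $(X,Y)$.*

*(c) For every Banach space $Y$ there is a consistent rule for $(X,Y)$.*

*(d) For every Banach space $Y$, the subspace $L(X,Y)$ is complemented in $\operatorname{Lip}_0(X,Y)$.*

*(e) There is a constant $C$ with the following property. For every $Y$ and $a\ge0$, each Lipschitz $F:X\to Y$ satisfying (2.4) with $\omega\equiv a$ has a divided difference satisfying (2.2) with $\omega\equiv Ca$.*

No compatibility between different target spaces is assumed in (b)–(d). In (e), the divided difference may depend on $F$ in any way.

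*Proof.* For $h\ne0$ choose $\phi_h\in X^*$ with $\phi_h(h)=1$ and $\|\phi_h\|=1/\|h\|$. Any $T\in L(X,Y)$ can be corrected to satisfy (1.2) by forming
$$T+\big(F(x)-F(y)-Th\big)\otimes\phi_h,\qquad h=x-y.\tag{3.1}$$

**(a)⇒(b).** Let $p=(x+y)/2$, $\rho=\|h\|$ and $\ell=\operatorname{Lip}(F;U_{x,y})$. Define $H(0)=0$ and
$$H(z)=\frac{\|z\|}{\rho}\Big(F\Big(p+\frac{\rho z}{\|z\|}\Big)-F(p)\Big).$$
This positively homogeneous map is $3\ell$-Lipschitz. If $F$ is affine with linear part $A$, then $H=A$ and $\hat HS=A\beta S=A$. So (3.1) with $T=\hat HS$ is a stable rule, with $K=1+6\|S\|$.

**(b)⇒(c).** Apply the stability bound to $F-F'(x^*)$.

**(c)⇒(d).** Fix a unit vector $u$. Let $p_n=8^{-n}u$ and $\rho_n=8^{-n}/4$, and let $x_n,y_n=p_n\pm\rho_nu/2$. If $F\mapsto[x_n,y_n;F]$ is bounded on $\operatorname{Lip}_0(X,Y)$ for some $n$, it is the required projection.

Otherwise there are maps $G_n$ with $\operatorname{Lip}(G_n;X)\le1/n$ and $\|[x_n,y_n;G_n]\|\ge1$. Subtracting constants, we may assume $G_n(p_n)=0$. Put
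$$\chi_n(p)=\min\{1,(2-\|p-p_n\|/\rho_n)_+\}.$$
The maps $\chi_nG_n$ are $3/n$-Lipschitz and are supported in the disjoint balls $U(p_n,2\rho_n)$. Their sum $F$ is therefore strictly differentiable at $0$, with derivative $0$. But $F=G_n$ on $U_{x_n,y_n}$, so $\|[x_n,y_n;F]\|\ge1$. This contradicts consistency.

**(d)⇒(a).** Suppose that (a) fails. We construct one space $Y$ that defeats every possible projection.

*Step 1: witnesses of discontinuity.* Let $\mathcal Q$ be the set of bounded projections of $E$ onto $X^*$. It is nonempty by (d). Let $\mathcal D$ be the set of finite subsets of $X$, directed by inclusion.

Take $Q\in\mathcal Q$. If all the functionals $f\mapsto(Qf)(x)$, $x\in X$, belonged to $\mathcal F(X)$, they would define an operator $S$ with $\beta S=I$. So one of them is not weak\* continuous. By the Krein–Šmulian theorem, its restriction to the unit ball of $E$ is not weak\* continuous at $0$.

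After rescaling, we obtain $x_Q\in X$ and functions $f_t^Q$, $t\in\mathcal D$, in the unit ball of $E$ such that
$$|f_t^Q(p)|\le\frac1{1+|t|}\quad(p\in t),\qquad(Qf_t^Q)(x_Q)\ge1.\tag{3.2}$$
In particular, $f_t^Q\to0$ pointwise along $\mathcal D$.

*Step 2: the target space.* Enumerate $\mathcal Q=\{Q_i:i<\theta\}$ without repetition, where $\theta$ is an ordinal, and let $\Lambda=\mathcal D^\theta$. A *fan of level $i$* is a family $(\lambda_t)_{t\in\mathcal D}$ in $\Lambda$ whose members agree below $i$ and satisfy $\lambda_t(i)=t$.

Call a subset of $\Lambda$ *thin* if it equals $\{\lambda_t:t\in\mathcal A\}$ for some fan and some non-cofinal $\mathcal A\subset\mathcal D$. Let $Y$ be the closure in $\ell_\infty(\Lambda)$ of the bounded functions supported on finite unions of thin sets. Singletons are thin, so $Y$ contains every indicator $1_\lambda$. Each fan $(\lambda_t)$ has two properties.

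- **(Y1)** If $(b_t)$ is a bounded net tending to $0$, then the function equal to $b_t$ at $\lambda_t$ and to $0$ elsewhere belongs to $Y$.
- **(Y2)** If $y\in Y$, then $y(\lambda_t)\to0$ along $\mathcal D$.

Property (Y1) holds because $\{t:|b_t|>\tau\}$ is non-cofinal for each $\tau>0$.

For (Y2), finite unions of non-cofinal sets are non-cofinal. So it suffices to show that each thin set $\{\lambda'_t:t\in\mathcal A\}$ contains $\lambda_t$ only for a non-cofinal set of $t$. If the two fans have the same level, this set of $t$ lies in $\mathcal A$. If their levels differ, they share at most one point, because two members of a fan of level $i$ first differ at $i$.

*Step 3: a fan on which the projection is constant.* By (d), there is a bounded projection $P$ of $\operatorname{Lip}_0(X,Y)$ onto $L(X,Y)$. For $\lambda\in\Lambda$, the formula
$$(P_\lambda f)(x)=\big(P(f1_\lambda)x\big)(\lambda)$$
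defines an element $P_\lambda$ of $\mathcal Q$. Give $\lambda$ the color $i$ if $P_\lambda=Q_i$.

We claim that for some $i$ there is a fan of level $i$ all of whose members have color $i$. This is a standard diagonal argument for lexicographic powers. If the claim fails, define $\lambda\in\Lambda$ recursively. Given its values below $i$, there is a $t$ such that no extension with value $t$ at $i$ has color $i$. Set $\lambda(i)=t$. The resulting $\lambda$ has no color, which is impossible.

Fix such a fan, and write $x=x_{Q_i}$ and $f_t=f_t^{Q_i}$. For $b\in\ell_\infty(\mathcal D)$, let $F_b(p)$ equal $b_tf_t(p)$ at $\lambda_t$ and $0$ elsewhere. By (Y1), $F_b\in\operatorname{Lip}_0(X,Y)$, and its norm is at most $\|b\|_\infty$. Hence
$$\mu_t(b)=\big((PF_b)x\big)(\lambda_t)$$
defines uniformly bounded, finitely additive signed measures on $\mathcal D$. By (3.2) and (Y2),
$$\mu_t(\{t\})\ge1,\qquad\lim_t\mu_t(\mathcal A)=0\quad\text{for every }\mathcal A\subset\mathcal D.\tag{3.3}$$

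*Step 4: disjointification.* We show that some cofinal $\mathcal A\subset\mathcal D$ satisfies
$$|\mu_t|(\mathcal A\setminus\{t\})<\tfrac12\qquad(t\in\mathcal A).\tag{3.4}$$
This is a cofinal version of Rosenthal's lemma [12], and we adapt Kupka's proof [9].

Suppose that no cofinal set satisfies (3.4). Let $\mathcal A$ be cofinal, and put $m(\mathcal A)=\sup_{t\in\mathcal A}|\mu_t|(\mathcal A)$. The members of $\mathcal A$ that contain a given finite set cover $X$, so there are $|\mathcal D|$ of them. Since $|\mathcal D\times\mathcal D|=|\mathcal D|$, transfinite recursion gives distinct $a(t,u)\in\mathcal A$ with $a(t,u)\supset t\cup u$.

The sets $\mathcal A_t=\{a(t,u):u\in\mathcal D\}$ are disjoint and cofinal. Each therefore contains a point $a_t$ with $|\mu_{a_t}|(\mathcal A_t\setminus\{a_t\})\ge\frac12$. The set $\mathcal A'=\{a_t:t\in\mathcal D\}$ is cofinal and misses every $\mathcal A_t\setminus\{a_t\}$. Thus
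$$m(\mathcal A')\le m(\mathcal A)-\tfrac12.$$
Since $0\le m\le\|P\|\|x\|$, this cannot be repeated indefinitely. So (3.4) holds for some cofinal $\mathcal A$.

Then $\mu_t(\mathcal A)>\frac12$ for all $t\in\mathcal A$, which contradicts (3.3). This proves (a).

**(a)⇒(e).** Assume $F(0)=0$ and put $T=\hat FS$. Let $f=y^*F$, where $y^*\in Y^*$ and $\|y^*\|\le1$. As in the Lipschitz stability of the Cauchy equation [14], let $g(v)$ be the mean of the bounded function $p\mapsto f(p+v)-f(p)$ under an invariant mean on the additive group $X$.

Then $g$ is additive and $|g(v)|\le\operatorname{Lip}(f;X)\|v\|$, so $g\in X^*$. By (2.4), $\operatorname{Lip}(f-g;X)\le a$. Since $y^*T-g=\widehat{(f-g)}S$, we get $\|y^*T-g\|\le a\|S\|$. Taking the supremum over $y^*$ gives
$$\operatorname{Lip}(F-T;X)\le(1+\|S\|)a.$$
So (3.1) satisfies (e) with $C=2(1+\|S\|)$.

**(e)⇒(a).** Take $N>2C$, and let $Y$ be $\mathcal F(X)$ with the equivalent norm $\|\mu\|+N\|\beta\mu\|$. The map $\delta:X\to Y$ is Lipschitz. Its second differences lie in $\ker\beta$, so it satisfies (2.4) with $\omega\equiv2$.

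Let $T$ be one of the operators of the divided difference given by (e). By (1.2) and (2.2), $\|\delta(p)-Tp\|_Y\le2C\|p\|$. Hence $\|I-\beta T\|\le2C/N<1$, and $S=T(\beta T)^{-1}$ is a lifting. ∎

Formula (2.7) uses integrals. Finitely many values per column suffice for a close approximation, but their number must be large.

**Proposition 3.3.** *(a) In the setting of Theorem 2.3, fix $x\ne y$ and $\tau>0$. Let $V$ be the closed $r$-neighborhood of the segment joining them. There are vectors $v_j$ with dense span and operators $[x,y;F]_\tau$, linear in $F$ and satisfying (1.2), such that each $[x,y;F]_\tau v_j$ is a fixed finite linear combination of values of $F$. For $F$ Lipschitz on $V$ and every $A\in L(X,Y)$,*
$$\|[x,y;F]_\tau-[x,y;F]\|\le\tau\operatorname{Lip}(F-A;V).$$

*(b) Suppose that a deterministic, possibly adaptive algorithm evaluates a Lipschitz function $f$ on Euclidean $\mathbb R^k$ at no more than $N$ points. Suppose that it returns $g(f)$ with $\|g(f)-u\|\le K\operatorname{Lip}(f-\langle u,\cdot\rangle;\mathbb R^k)$ for all $f$ and $u$. Then $N\ge\exp(k/(4K^2))$.*

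*Proof.* (a) Let $\mathcal F_V$ be the closed span of the differences $\delta(p)-\delta(q)$, $p,q\in V$. The linearization $\hat F$ is defined on $\mathcal F_V$ and has norm $\operatorname{Lip}(F;V)$. The operator $W=[x,y;\delta]$ maps $X$ into $\mathcal F_V$, with $\beta W=I$ and $[x,y;F]=\hat FW$.

Take a biorthogonal system $(v_j,v_j^*)$ with $v_1=x-y$ and with the $v_j$ spanning a dense subspace. Put $\nu_1=Wv_1=\delta(x)-\delta(y)$. For $j\ge2$ choose finitely supported $\nu_j\in\mathcal F_V$ such that
$$\beta\nu_j=v_j,\qquad\sum_j\|v_j^*\|\|\nu_j-Wv_j\|\le\tau.$$
To do this, first approximate $Wv_j$. Then correct the image under $\beta$ by a multiple of $\delta(x+u)-\delta(x)$ with $\|u\|=r$.

Set $W_\tau=W+\sum_j(\nu_j-Wv_j)\otimes v_j^*$ and $[x,y;F]_\tau=\hat FW_\tau$. Then $W_\tau v_j=\nu_j$, and the estimate follows from $\beta(W_\tau-W)=0$.

(b) Run the algorithm on $f=0$, and let $p_i$ be its nodes. It returns $0$. Put $\tau=2\sqrt{(\log N)/k}$. For a unit vector $v$, the set $\{u:|\langle u,v\rangle|>\tau\}$ has normalized spherical measure at most $2e^{-k\tau^2/2}=2/N^2$. So some unit vector $u$ satisfies
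$$|\langle u,p_i-p_j\rangle|\le\tau\|p_i-p_j\|\quad\text{for all }i,j.$$
Extend $\langle u,\cdot\rangle$ from the nodes to a $\tau$-Lipschitz function $G$. Then $f=\langle u,\cdot\rangle-G$ vanishes at the nodes, so $g(f)=0$. Hence $1\le K\tau$. ∎

## 4. Local convergence

Let $X=Y$ be separable and let $F(x^*)=0$. Suppose that there are an invertible $J\in L(X,X)$ and a modulus $\omega_0$ such that
$$\operatorname{Lip}(J^{-1}F-I;\Omega\cap U(x^*,t))\le\omega_0(t)\qquad(t\ge0).\tag{4.1}$$
Put $\psi=(1+\varepsilon)\omega_0$, and suppose that $R>0$ satisfies
$$U(x^*,R)\subset\Omega,\qquad\psi(R)\le1/9.\tag{4.2}$$
Define
$$b=\max\{1,\ \|I+\gamma J\|+|\gamma|\|J\|\omega_0(R)\},$$
and, for $0\le t\le R/b$,
$$q(t)=\frac{2\psi(bt)}{1-\psi(bt)},\qquad g(t)=q(t)^3(3+2q(t))(2+q(t)).$$
Then $q\le1/4$ and $g<1/8$.

If $F$ is strictly differentiable at $x^*$ with invertible derivative, these hypotheses hold on a small ball, with $J=F'(x^*)$ and $\omega_0(0)=0$.

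**Theorem 4.1.** *Assume (4.1) and (4.2). Use the divided difference (2.7) in method (1.3), and stop if $x_n$ or $y_n$ is a zero of $F$. For every $x_0\in U(x^*,R/b)$ the iteration is well defined and reaches or converges to $x^*$, the only zero in $U(x^*,R)$. Moreover,*
$$\|x_{n+1}-x^*\|\le g(\|x_n-x^*\|)\,\|x_n-x^*\|.\tag{4.3}$$
*The convergence is superlinear if $\omega_0(0)=0$. If $F''$ exists and is Lipschitz near $x^*$, then $\|x_{n+1}-x^*\|=O(\|x_n-x^*\|^7)$.*

*Proof.* Translate so that $x^*=0$, omit the index $n$ and the symbol $F$ in brackets, and let $t=\|x\|\in(0,R/b]$. By (4.1),
$$\|J^{-1}F(p)-p\|\le\omega_0(\|p\|)\|p\|.$$
This gives uniqueness, $w\ne x$, and $\|w\|\le bt$. Once $w$ is formed, replacing $F$ with $J^{-1}F$ does not change the other steps, by Theorem 2.3(i). We make this replacement.

By Theorem 2.3(iii), every divided difference with nodes in $U(0,bt)$ satisfies
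$$\|T-I\|\le\psi(bt).\tag{4.4}$$
It is therefore invertible. For such operators $T,T_1,T_2$, for $p\in U(0,bt)$ and with $q=q(t)$, we obtain
$$\|p-T^{-1}F(p)\|\le q\|p\|,\qquad\|T^{-1}F(p)\|\le(1+q)\|p\|,\qquad\|T^{-1}(T_1-T_2)\|\le q.$$

By (1.2), $y=x-A^{-1}F(x)=w-A^{-1}F(w)$. Thus $\|y\|\le q\min\{\|x\|,\|w\|\}$. If $y\neq0$, it follows that $y$ differs from both $x$ and $w$. Writing
$$z=y-A^{-1}F(y)-A^{-1}\big(2A-[y,x]-[y,w]\big)A^{-1}F(y),$$
we get $\|z\|\le q(3+2q)\|y\|<\|y\|$. So $z$ differs from $y$ and $x$. The next iterate is
$$x_+=z-[z,y]^{-1}F(z)-[z,y]^{-1}\big([y,x]-[z,x]\big)A^{-1}F(z),$$
and therefore $\|x_+\|\le q(2+q)\|z\|$. This proves (4.3). Convergence follows by induction, and it is superlinear when $g(0)=0$.

Now let $F''$ be Lipschitz near $0$. The derivative $F'(0)$ is invertible, so we may normalize it to $I$. Put $Q=F''(0)/2$. By Theorem 2.3(v),
$$[p,p']=I+Q(p+p')+O(\|p\|^2+\|p'\|^2).$$
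Hence $y=O(t^2)$, and $H:=[y,x]+[y,w]-A=I+O(t^2)$.

The second step is $z=y-BF(y)$ with $B=(2I-A^{-1}H)A^{-1}$. Since
$$I-BH=(I-A^{-1}H)^2=O(t^2),$$
we have $B=I+O(t^2)$ and $z=O(t^4)$.

Using Theorem 2.3(v) again and the Lipschitz continuity of $F''$, we get
$$[y,x]-[z,x]=Qy+O(t^3),\qquad[z,y]=I+Qy+O(t^4).$$
The operator multiplying $F(z)$ in the last step is therefore $I+O(t^3)$. So $x_+=O(t^7)$. ∎

**Remark 4.2.** Estimate (4.3) uses only (1.2), invariance under $F\mapsto J^{-1}F$, and (4.4). It therefore holds in two further settings.

- It holds for the finite formulas of Proposition 3.3(a), with $\tau=\varepsilon\min\{1,\|x-y\|^3\}$ and $\psi=(1+3\varepsilon)\omega_0$. This choice also preserves order seven.
- It holds in every space with the lifting property, for the rule constructed in the proof of Theorem 3.2. There one takes $\psi(t)=K\omega_0(3t)$ and requires $U(x^*,3R)\subset\Omega$.

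## 5. Examples

**Example 5.1.** Let $X=\Omega=C[0,1]$, and let $G(s,t)=\min\{s,t\}(1-\max\{s,t\})$ be the Green's kernel. Write $\tilde x=x-\int_0^1x$ and define
$$F(x)(s)=x(s)-\frac12\int_0^1G(s,t)x(t)^2\,dt-\lambda\|x\|\,|\tilde x(s)|.$$
For $\lambda=0$ this is the Hammerstein equation of [1, Example 3.2].

For $\lambda\ne0$, the operator is not Gâteaux differentiable at any $x\ne0$. Indeed, the pointwise one-sided derivative of $|\tilde x|$ in direction $v$ is $\operatorname{sign}(\tilde x)\tilde v$ where $\tilde x\ne0$, and $|\tilde v|$ where $\tilde x=0$. If $\tilde x\equiv0$, this is not linear in $v$. Otherwise, for suitable $v$ it is discontinuous at a boundary point of $\{\tilde x\ne0\}$. So (1.4) is not available for any pair of distinct points.

Nevertheless, $\max_s\int_0^1G(s,t)\,dt=1/8$ and $\|\tilde x\|\le2\|x\|$. Thus (4.1) holds with
$$x^*=0,\qquad J=I,\qquad\omega_0(t)=\big(\tfrac18+4|\lambda|\big)t.$$
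Take $\gamma=-1$ and $\varepsilon=0.01$, so that $b=1$. For $\lambda=1/32$, Theorem 4.1 gives convergence from $U(0,0.44)$, with $\|x_{n+1}\|\le1.5\|x_n\|^4$. For $\lambda=0$ it gives convergence from $U(0,0.88)$, with order seven.

**Example 5.2.** Reflexive spaces are weakly compactly generated. So a reflexive space, in particular a Hilbert space, satisfies the conditions of Theorem 3.2 if and only if it is separable. In contrast, $\ell_1(\Gamma)$ satisfies them for every set $\Gamma$, since sending each unit coordinate vector $e$ to $\delta(e)$ defines a lifting.

The obstruction also occurs for self-maps, the setting of (1.3). Let $X$ be a nonseparable Hilbert space, and choose $Y$ for which (d) fails. A bounded projection onto the linear self-maps of $X\oplus Y$ would induce one of $\operatorname{Lip}_0(X,Y)$ onto $L(X,Y)$. By the proof of (c)⇒(d), there is no consistent rule for self-maps of $X\oplus Y$.
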